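# An elementary consistency proof for a Monte Carlo estimate of a minimax optimal design

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hertel and Kohler (2012) estimate a minimax optimal design by smoothing simulated errors with a kernel estimate whose bandwidth is enlarged where data are sparse. They show strong consistency for bounded errors with continuous mean, a decreasing radial kernel with compact support, and independent uniform sampling whose support is the whole compact set of designs and parameters. We give a short proof of this theorem. It rests on one bound for sums of residuals over balls, obtained by rounding the center and the radius. No Vapnik-Chervonenkis theory or other count of subsets of the sample is needed. The only probabilistic tools are Hoeffding's inequality, the Borel-Cantelli lemma and the strong law of large numbers.

*AMS classification:* Primary 62K05; secondary 62G08, 62G20.

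*Key words and phrases:* Minimax design, Monte Carlo, kernel regression, uniform consistency, bracketing.

## 1 Introduction

When experiments are expensive, as in the fatigue testing of materials, only a few can be carried out, and their settings matter. In a nonlinear model the quality of a design $z$ depends on the unknown parameter $p$. If $m(z,p)$ is the expected estimation error, it is natural to look for a design which minimizes $\max_p m(z,p)$.

Usually $m$ has no closed form. Hertel and Kohler (2012) therefore simulate the error at $n$ random pairs $(z,p)$, fit a kernel regression estimate $m_n$, and solve the minimax problem for $m_n$. Under the conditions recalled in Sections 2 and 3, their main theorem states that the worst-case expected error of the resulting design tends to the optimal value almost surely.

This article gives a simpler proof of that theorem. The random part of $m_n-m$ is a weighted sum of residuals divided by the sum of the weights. The bandwidth rule forces the denominator to be at least a constant times $n^{3/4}\log n$, so it never has to be compared with its expectation. The numerator is a mixture of sums of residuals over balls, and we show that all these sums are $O(n^{3/4})$. To do so we round the center and the radius to multiples of $1/n$. This changes a ball only within a shell of volume $O(1/n)$. Under uniform sampling such a shell contains $O(1)$ data points on average, however irregular the domain is. Only polynomially many rounded balls occur, and Hoeffding's inequality applies to each of them.

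### 1.1 Discussion of related results

Müller and Parmigiani (1995) fitted curves to Monte Carlo experiments in order to find Bayesian designs. Uniform consistency of kernel and nearest neighbor estimates was studied by Devroye (1978a, 1978b), and uniformity in the bandwidth by Einmahl and Mason (2005).

The only earlier proof of the design theorem known to us is that of Hertel and Kohler (2012), which builds on Kohler, Krzyżak and Walk (2011). It invokes three uniform laws of large numbers from Vapnik-Chervonenkis (VC) theory, truncates the responses, and compares the numerator and the denominator of $m_n$ with their expectations. None of these steps occurs below. Their auxiliary lemma is formulated for square integrable responses. The design theorem assumes bounded errors, and we do not treat the unbounded case.

The shortest alternative we know of comes from the literature on local averaging. One conditions on the covariates and takes a union bound for the residuals over all subsets of the sample cut out by balls; see Kpotufe (2011), Jiang (2019) and Theorem 2 of Bettinger, Portier and Saumard (2026). This gives finite sample rates, which we do not pursue. It requires a polynomial bound on the number of those subsets, derived either from the VC dimension of balls and Sauer's lemma or from counting the cells of a hyperplane arrangement. We use the same splitting into bias and residuals, but replace the conditioning and the combinatorics by rounding. This is possible because the uniform density is bounded from above.

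The individual devices are classical. The rounding is an instance of bracketing (cf. Blum (1955), Ranga Rao (1962) and DeHardt (1971)). Writing a monotone kernel as a mixture of indicators is the radial form of the integration by parts in Nadaraya (1965). The covering argument for the bandwidth and the final minimax comparison follow Hertel and Kohler (2012), with the ordinary strong law in place of a uniform one. Our contribution is to show that these devices alone give the whole theorem.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $S_\rho(x)$ for the closed ball with center $x$ and radius $\rho\ge 0$, $\lambda$ for Lebesgue measure and $1_A$ for the indicator of a set $A$. The distribution of $X_1$ is $\mu$, and $\mu_n(A)=\frac1n\sum_{i=1}^n 1_A(X_i)$.

### 1.3 Outline

Section 2 recalls the estimate, and Section 3 states the theorem. Its complete proof is in Sections 4.1 and 4.2. Section 4.3 treats other sampling distributions and is not needed for the theorem.

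## 2 Definition of the estimate of the optimal design

Fix $N\in\mathbb N$, a compact set $D\subseteq\mathbb R^{d_z}$ of design points and a compact set $\mathcal P\subseteq\mathbb R^{d_p}$ of parameters. Put $d=Nd_z+d_p$ and $\mathcal X=D^N\times\mathcal P\subseteq\mathbb R^d$. An experiment with design $z\in D^N$ and parameter $p\in\mathcal P$ produces random data $\mathcal D_N(z;p)$, from which an estimate $\hat r_N$ of a function $r_p$ is computed. Its expected error is

$$m(z,p)=\mathbf E\left\{Err\left(\hat r_N(\cdot,\mathcal D_N(z;p)),r_p\right)\right\}.$$

In the $i$-th Monte Carlo run, $Z_i$ and $P_i$ are drawn independently and uniformly from $D^N$ and $\mathcal P$. A new experiment is simulated at $X_i=(Z_i,P_i)$, and its error $Y_i$ is recorded. Hertel and Kohler (2012) describe this scheme by their assumptions (A1)–(A5) on measurability, uniformity and independence. We use it in the following form.

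**(B1)** The pairs $(X_1,Y_1),(X_2,Y_2),\dots$ are independent and identically distributed, and $\mathbf E\{Y_1\mid X_1\}=m(X_1)$.

**(B2)** $\mu$ is uniform on $\mathcal X$, that is, $\lambda(\mathcal X)>0$ and $\mu(A)=\lambda(A\cap\mathcal X)/\lambda(\mathcal X)$.

**(B3)** The support of $\mu$ is $\mathcal X$.

The original proof also takes (B1) and (B3) to be part of the sampling scheme (see Lemma 2 and Section 5.2 there). We list (B3) separately because of Remark 3 below.

Let $K(u)=\tilde K(\|u\|)$ be a kernel, and let $r>0$ and $h_n>0$. For $x\in\mathcal X$ set

$$\hat h_x=\min\left\{h\ge h_n:\ \mu_n(S_{rh}(x))\ge\frac{\log n}{n^{1/4}}\right\}.\tag{1}$$

We consider only $n\geq 2$ with $\log n\le n^{1/4}$. Then the minimum exists, because $h\mapsto\mu_n(S_{rh}(x))$ is right continuous and equals one for large $h$. The regression estimate is

$$m_n(x)=\frac{\sum_{i=1}^n w_i(x)\,Y_i}{\sum_{i=1}^n w_i(x)},\qquad w_i(x)=K\left(\frac{x-X_i}{\hat h_x}\right).$$

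The estimated design is any $\hat z_n\in D^N$ with

$$\sup_{p\in\mathcal P}m_n(\hat z_n,p)\le\inf_{z\in D^N}\sup_{p\in\mathcal P}m_n(z,p)+\delta_n,\tag{2}$$

where $0\le\delta_n\to0$. Exact minimizers correspond to $\delta_n=0$.

## 3 Main result

**Theorem 1** (Hertel and Kohler (2012)). *Let $D$ and $\mathcal P$ be compact, and let the sample be generated as in Section 2, with (B1)–(B3). Suppose that $m$ is continuous and that $0\le Y_1\le L$ almost surely for some $L>0$. Let $\tilde K:[0,\infty)\to[0,\infty)$ be nonincreasing, and let $r,R>0$ satisfy*

$$\tilde K(r)>0\qquad\text{and}\qquad\tilde K(t)=0\quad\text{for } t>R.$$

*If $h_n\to0$, then the design defined by (1) and (2) satisfies, with probability one,*

$$\max_{p\in\mathcal P}m(\hat z_n,p)\to\inf_{z\in D^N}\max_{p\in\mathcal P}m(z,p)\qquad(n\to\infty).$$

**Remark 1.** As in the original theorem, the kernel may be discontinuous, $h_n$ may tend to zero arbitrarily fast, and $\mathcal X$ may have cusps. The left continuity of $\tilde K$ assumed there is not needed.

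**Remark 2.** Theorem 1 remains true without (B2). In particular, it holds if "uniform" refers to counting measure or surface measure with full support. For this extension we do use the counting approach of Section 1.1, in the short form given in Section 4.3.

**Remark 3.** Condition (B3) follows from (B2) if, for example, $D$ and $\mathcal P$ are the closures of their interiors. It does not follow for all compact sets, and it cannot be omitted.

To see this, take $N=1$, $D=[0,1]\cup\{2\}$, $\mathcal P=[0,1]$, $K=1_{S_1(0)}$ and $r=1$. Let the error be nonrandom, with $m(z,p)=1+z$ for $z\le1$ and $m(2,p)=0$. Under (B2) the sample lies in $[0,1]^2$ almost surely. The first step of Section 4.2, applied to this square, shows that eventually $\hat h_x\le1/4$ on the square. Since $S_{5/4}((2,p))\supseteq S_{1/4}((1,p))$, we then also have $\hat h_{(2,p)}\le5/4$. Hence $m_n(0,p)\le5/4$ and $m_n(2,p)\ge7/4$ for all $p$. So eventually $\hat z_n\ne2$ and $\max_p m(\hat z_n,p)\ge1$, although the optimal value is zero.

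## 4 Proofs

### 4.1 An auxiliary result

We use the inequality of Hoeffding (1963): if $V$ is a sum of $n$ independent random variables with values in $[a,b]$, then

$$\mathbf P\{V-\mathbf EV\ge t\}\le\exp\left(-\frac{2t^2}{n(b-a)^2}\right)\qquad(t>0).\tag{3}$$

Put $\varepsilon_i=Y_i-m(X_i)$.

**Lemma 1.** *Assume (B1), (B2) and $0\le Y_1\le L$ almost surely. With probability one, for all sufficiently large $n$,*

$$\left|\sum_{i=1}^n\varepsilon_i1_B(X_i)\right|\le2n^{3/4}\tag{4}$$

*holds simultaneously for all open or closed balls $B$ with center in $\mathcal X$ and radius in $[0,1]$.*

**Proof of Lemma 1.** Let $B$ have center $x$ and radius $\rho$. Round the coordinates of $x$ and the number $\rho$ to nearest multiples of $1/n$, and call the results $y$ and $s$. Put

$$S=S_s(y),\qquad T=\left\{u\in\mathbb R^d:\ \bigl|\|u-y\|-s\bigr|\le d/n\right\}.$$

The numbers $\|u-x\|-\rho$ and $\|u-y\|-s$ differ by at most $(\sqrt d+1)/(2n)\le d/n$. For $u\notin T$ they are therefore nonzero and have the same sign. Thus $|1_B-1_S|\le1_T$. Since $|\varepsilon_i|\le L$, we get for $\sigma\in\{-1,1\}$

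$$\sigma\sum_{i=1}^n\varepsilon_i1_B(X_i)\le\sum_{i=1}^n\bigl(\sigma\varepsilon_i1_S(X_i)+L\cdot1_T(X_i)\bigr)=:V_n(y,s,\sigma).$$

As $\mathcal X$ is bounded, $(y,s,\sigma)$ ranges over a nonrandom set of $O(n^{d+1})$ triples.

For each triple the summands are independent and lie in $[-L,2L]$. The shell $T$ has width at most $2d/n$ and outer radius at most $1+d$, so $\lambda(T)\le c_d/n$ with $c_d$ depending only on $d$. From $\mathbf E\{\varepsilon_i\mid X_i\}=0$ and (B2) we obtain

$$\mathbf EV_n(y,s,\sigma)=nL\,\mu(T)\le Lc_d/\lambda(\mathcal X).$$

Once $n^{3/4}$ exceeds this constant, (3) and the union bound give

$$\mathbf P\left\{\max_{y,s,\sigma}V_n(y,s,\sigma)>2n^{3/4}\right\}\le O(n^{d+1})\cdot\exp\left(-\frac{2\sqrt n}{9L^2}\right).$$

The right-hand side is summable, and the Borel-Cantelli lemma yields (4). □

### 4.2 Proof of Theorem 1

*In the first step* we show that $H_n:=\sup_{x\in\mathcal X}\hat h_x\to0$ almost surely.

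Fix $h>0$ and cover $\mathcal X$ by finitely many balls $U_1,\dots,U_k$ with radius $rh/2$ and centers in $\mathcal X$. By the strong law and (B3), $\mu_n(U_j)\to\mu(U_j)>0$ almost surely. So for large $n$ we have $h_n\le h$ and $\mu_n(U_j)\ge n^{-1/4}\log n$ for all $j$. If $x\in U_j$, then $U_j\subseteq S_{rh}(x)$, and (1) gives $\hat h_x\le h$. Taking $h=1,\frac12,\frac13,\dots$ proves the claim.

*In the second step* we show that $\Delta_n:=\sup_{x\in\mathcal X}|m_n(x)-m(x)|\to0$ almost surely.

With probability one, (4) and $RH_n\le1$ hold for all large $n$. Fix such an $n$ and any $x\in\mathcal X$. By (1), at least $n^{3/4}\log n$ of the $X_i$ lie in $S_{r\hat h_x}(x)$, hence

$$\sum_{i=1}^nw_i(x)\ge\tilde K(r)\,n^{3/4}\log n.\tag{5}$$

Since $\tilde K$ is nonincreasing, for $0\le t<\tilde K(0)$ the set $B_t=\{u:K((x-u)/\hat h_x)>t\}$ is an open or closed ball with center $x$ and radius at most $RH_n\le1$. Moreover, $w_i(x)=\int_0^{\tilde K(0)}1_{B_t}(X_i)\,dt$. The bound (4) holds for all such balls at once, so it applies although $B_t$ depends on the data:

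$$\left|\sum_{i=1}^nw_i(x)\,\varepsilon_i\right|\le\int_0^{\tilde K(0)}\left|\sum_{i=1}^n\varepsilon_i1_{B_t}(X_i)\right|dt\le2\tilde K(0)\,n^{3/4}.\tag{6}$$

Now write $Y_i-m(x)=\varepsilon_i+(m(X_i)-m(x))$, and note that $w_i(x)=0$ unless $\|X_i-x\|\le RH_n$. Then (5) and (6) give

$$\Delta_n\le\frac{2\tilde K(0)}{\tilde K(r)\log n}+\sup_{u,v\in\mathcal X:\ \|u-v\|\le RH_n}|m(u)-m(v)|.$$

This tends to zero by the first step, because $m$ is uniformly continuous on the compact set $\mathcal X$.

*In the third step* we compare designs. By (2), every $z\in D^N$ satisfies

$$\begin{aligned}
\max_{p\in\mathcal P} m(\hat z_n,p)&\le\sup_{p\in\mathcal P} m_n(\hat z_n,p)+\Delta_n\\
&\le\sup_{p\in\mathcal P} m_n(z,p)+\delta_n+\Delta_n\le\max_{p\in\mathcal P} m(z,p)+\delta_n+2\Delta_n.
\end{aligned}$$

Taking the infimum over $z$, we conclude that

$$0\le\max_{p\in\mathcal P}m(\hat z_n,p)-\inf_{z\in D^N}\max_{p\in\mathcal P}m(z,p)\le\delta_n+2\Delta_n\to0\quad a.s.\qquad\square$$

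### 4.3 Proof of Remark 2

Condition (B2) entered only through Lemma 1, so it suffices to prove (4) without it. The polynomial count below is classical (cf. Cover (1965)). We derive it from a basic fact of linear programming: a nonempty polyhedron in a $q$-dimensional space which contains no line has a point at which $q$ linearly independent constraints hold with equality (Bertsimas and Tsitsiklis (1997), Theorems 2.3 and 2.6).

Condition on $X_1,\dots,X_n$. The vectors $(a\|X_i\|^2+b^TX_i+c)_{i\le n}$, with $a,c\in\mathbb R$ and $b\in\mathbb R^d$, form a subspace $W\subseteq\mathbb R^n$ of dimension $q\le d+2$. Given a ball $B$ with center $x$, choose $t\in\mathbb R$ such that $t-\|X_i-x\|^2$ is positive for $X_i\in B$ and negative otherwise. A large multiple of this vector lies in the polyhedron

$$\{v\in W:\ v_i\ge1\text{ if }X_i\in B,\quad v_i\le-1\text{ if }X_i\notin B\},$$

which contains no line. Hence some point of this polyhedron is the unique solution in $W$ of $q$ of the $2n$ equations $v_i=\pm1$. The signs of its coordinates determine $\{i:X_i\in B\}$, so at most $(2n)^{d+2}$ such index sets occur.

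Conditionally, the $\varepsilon_i$ are independent, centered and lie in $[-L,L]$. By (3), the conditional probability that (4) fails for some ball is at most $2(2n)^{d+2}\exp(-2\sqrt n/L^2)$. This bound is nonrandom and summable, and the Borel-Cantelli lemma completes the proof. □
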